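# Echoes limit the downscaling of spiking networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of neural networks are usually simulated with far fewer synapses than the tissue they describe. We ask how many synapses a network needs in order to reproduce the population-averaged covariance functions given by the linear theory of delayed spiking networks. The reproducing network is stationary, its transmission delays are positive, and its neurons fire with stochastic intensities of finite variance. Its wiring, neuron model and external input, including shared input, are otherwise arbitrary. We prove an explicit lower bound on the in-degree that holds at every network size and involves no linearization. For the two-population model of Helias, Tetzlaff and Diesmann the bound is sharp as the effective coupling $W$ grows at fixed population feedback. With the original delay $d$, an exponential response kernel of time constant $\tau$, and weak intensity fluctuations, the minimal in-degree is $1-e^{-2d/\tau}$ times the known limit for random wiring. With delays $\ell$ times shorter and a sufficiently smooth kernel, it is $W^{2/\ell}$ up to logarithmic factors. For $\ell=2$ this also holds for the exponential kernel, so halving the delays allows the in-degree to drop to about its square root. The networks that achieve this last reduction do not obey Dale's law.

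## 1. Introduction

Correlations between spike trains have long served as a window on the connections between neurons [1, 2]. They also determine the fluctuations of population activity, and they are strongly shaped by recurrent inhibition [3, 4]. A network model should therefore reproduce them along with the firing rates. Most models are much smaller than the circuits they represent, and the number of synapses dominates their cost. This raises the question of how far a network can be reduced before its correlations must change.

Linear theories express covariance functions in terms of an effective connectivity [5–8]. Helias, Tetzlaff and Diesmann [9] solved such a theory for excitatory and inhibitory populations with delayed interaction. They found that shared input explains only part of the covariance. The other part is the echo of single spikes, which makes inhibition appear to lag behind excitation. They also proposed a scaling that preserves the shape of the covariances: weights are inversely proportional to the in-degree, and external noise keeps the input variance constant.

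Van Albada, Helias and Diesmann [10] showed that this procedure has an end. Within the linear theory, and for independent external inputs, the covariances generically fix the effective connectivity. Fewer synapses must then be stronger, and at some point they generate more input variance than the working point allows.

That argument concerns random networks with a given neuron model. It does not exclude a much sparser network with structured wiring, nonlinear dendrites, auxiliary neurons or tailored common input. Recent work derives linear covariance formulas for large disordered nonlinear networks [11, 12] and uses them to infer connections [12]. To our knowledge, no previous result bounds the size of all networks that can generate given covariances.

Here we prove such a bound for stationary networks of stochastically firing neurons with positive delays. The covariances of the linear theory constrain the causal echo of a spike, whatever common input is present (Theorem 1). The first part of the echo has had time to cross only a few synapses, which bounds the in-degree from below (Theorem 2). For the model of [9], at strong coupling and fixed population feedback, we construct networks that attain the bound. At the original delay we obtain the exact constant in the limit of weak intensity fluctuations (Theorem 3). At shorter delays we obtain the exact exponent, provided the kernel is smooth enough or the delays are shortened by less than a factor of three (Theorem 4).

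## 2. Results

We consider a finite network containing populations $\alpha$ of $N_\alpha$ neurons each, and possibly further hidden neurons. Neuron $i$ emits a spike train $s_i$ with stochastic intensity $\lambda_i(t)$. This intensity is an arbitrary time-invariant measurable function of

- the external input,
- the neuron's own spikes before $t$, and
- the spikes of its presynaptic neurons before $t-d_0$, where $d_0>0$ is the minimal delay.

The external input is any process, shared or private, that is not influenced by the network. The network is stationary and all rates $r_i=\langle\lambda_i\rangle$ are finite. Appendix A gives the formal construction. The class contains integrate-and-fire neurons with escape noise, and it allows for reset, refractoriness, adaptation and nonlinear synaptic integration.

Let $r_\alpha>0$ be the mean rate of population $\alpha$. The only property of the working point that we use is

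$$
v=\max_\alpha\max_{i\in\alpha}\big\langle(\lambda_i-r_\alpha)^2\big\rangle<\infty .
$$

It plays the role of the input variance in [9, 10]. Some limit of this kind is needed, because otherwise the external input could dictate every spike time.

The fluctuation of the population activity splits into a predictable part and a noise:

$$
x_\alpha=\frac1{N_\alpha}\sum_{i\in\alpha}(s_i-r_i)=y_\alpha+\eta_\alpha .
$$

Here $y_\alpha$ is the population average of $\lambda_i-r_i$, and $\eta_\alpha$ is that of $\eta_i=s_i-\lambda_i$. The $\eta_\alpha$ are uncorrelated white noises of intensity $r_\alpha/N_\alpha$. We write $\|\cdot\|$ for the $L^2$ norm in time and $\|\cdot\|_I$ for its restriction to an interval $I$.

The covariances to be reproduced are those of the linear theory. A *target* is a matrix $\mathbf M(t)$ of bounded, exponentially decaying kernels that vanish for $t\le d$, where $d\ge d_0$. We assume stability: the Laplace transform satisfies $\det(\mathbf 1-\hat{\mathbf M}(z))\ne0$ for $\Re z\ge0$. The target cross spectrum of the $x_\alpha$ is

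$$
\mathbf C(\omega)=\mathbf P(\omega)\,\mathrm{diag}(r_\alpha/N_\alpha)\,\mathbf P(\omega)^\dagger,\qquad \mathbf P(\omega)=\big(\mathbf 1-\hat{\mathbf M}(i\omega)\big)^{-1}.\tag{1}
$$

As in [9, 10], the magnitude of the covariances scales inversely with the population sizes while their shape is preserved.

A network has the cross spectrum (1) exactly when $\zeta=x-\mathbf M*x$ is white with the same covariance as $\eta$. To allow for errors, choose a bin width $0<\Delta\le d_0$ and write $\bar f(t)=\Delta^{-1}\int_{t-\Delta}^tf$. Define the mismatch

$$
\mu_\alpha=\frac{N_\alpha}{r_\alpha}\langle\bar\zeta_\alpha^2\rangle-\frac1\Delta .
$$

It depends only on the rates and covariance functions, and it vanishes if (1) holds.

The echo can be defined without linearizing the dynamics. Let $\sum_j\chi_{ij}*\eta_j$ be the orthogonal projection of $\lambda_i-r_i$ onto the linear functionals of the noises. By the Mecke formula [13],

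$$
r_j\chi_{ij}(t)=\big\langle\lambda_j(0)\,[\lambda_i^{+}(t)-\lambda_i(t)]\big\rangle ,
$$

where $\lambda_i^+$ is the intensity after a spike of neuron $j$ has been inserted at time zero. Thus $\chi_{ij}$ is the causal effect of a spike, averaged over the situations in which $j$ fires. The population echo is

$$
U_{\alpha\beta}=\frac1{N_\alpha r_\beta}\sum_{i\in\alpha,\,j\in\beta}r_j\chi_{ij}.\tag{2}
$$

In the linear theory it obeys $\mathbf U=\mathbf M+\mathbf M*\mathbf U$. The first theorem bounds the violation of this equation in any network with similar covariances.

**Theorem 1.** *For every network and target as above, and every population $\alpha$,*

$$
\sum_\beta\frac{r_\beta}{N_\beta}\Big\|\overline{(\mathbf U-\mathbf M-\mathbf M*\mathbf U)}_{\alpha\beta}\Big\|^2\;\le\;\Big\langle\overline{(y-\mathbf M*x)}_\alpha^{\,2}\Big\rangle\;\le\;\frac{r_\alpha}{N_\alpha}\,\kappa_\alpha ,\tag{3}
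$$

*where*

$$
\kappa_\alpha=\mu_\alpha+\min\Big\{r_\alpha+\frac v{r_\alpha},\;2\sqrt{\frac{v}{3r_\alpha\Delta}}\Big\}.
$$

The proof is in Appendix B. It combines the innovations method [14] with the observation behind Bode's sensitivity integral [15]. Any part of the population intensity that is not explained by $\mathbf M*x$ adds to the variance of $\zeta$ in a short bin. Feedback arrives too late to cancel this excess. Only the action of each neuron on itself can do so, and that action is limited because intensities cannot be negative.

When the covariances match, $\kappa_\alpha$ does not depend on the strength of the coupling. Suppose further that the target and the relative population sizes are fixed, the rates converge to positive values, and both $\mu_\alpha$ and $v$ tend to zero. Then (3) forces the binned echo to converge to that of the linear theory. In this limit, common input cannot substitute for the echo.

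We now count the synapses needed to carry the echo. Put $\ell=\lfloor d/d_0\rfloor$. Let $K^{(\ell)}_{\alpha\beta}$ be the mean, over neurons $i\in\alpha$, of the number of neurons in $\beta$ from which $i$ can be reached through at most $\ell$ synapses, counting $i$ itself. For $d_0>d/2$ this is the mean in-degree from $\beta$, plus one if $\alpha=\beta$.

**Theorem 2.** *Let $0<\theta\le(\ell+1)d_0-d$ and $I=(d,d+\theta)$. For every network and target as above, and every population $\alpha$,*

$$
\sum_\beta\frac{r_\beta}{(r_\beta+\sqrt v)\,K^{(\ell)}_{\alpha\beta}}\left[\big(\sqrt{r_\beta}-\sqrt{\theta v}\big)\|\bar M_{\alpha\beta}\|_I-\sqrt{\kappa_\alpha r_\alpha N_\beta/N_\alpha}\right]_+^2\le v .\tag{4}
$$

*If $K^{(\ell)}_{\alpha\beta}=0$, the corresponding positive part vanishes. If (1) holds exactly, (4) also holds with $M_{\alpha\beta}$ in place of $\bar M_{\alpha\beta}$ and $r_\alpha^2+v$ in place of $\kappa_\alpha r_\alpha$.*

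For $d_0=d$, the leading terms of (4) read

$$
\sum_\beta\frac{r_\beta}{K^{(1)}_{\alpha\beta}}\int_d^{2d}M_{\alpha\beta}(t)^2\,dt\;\lesssim\;v .
$$

This has the form of the variance budget of [10], except that only the first delay period of the kernel is charged.

The model of [9] has $N$ excitatory and $\gamma N$ inhibitory neurons, all of rate $r$. It corresponds to the target

$$
\mathbf M(t)=W h(t)\begin{pmatrix}1&-\gamma g\\1&-\gamma g\end{pmatrix},\qquad L=W(1-\gamma g).\tag{5}
$$

Here $W=K_0w$ is the original excitatory in-degree times the effective weight, $g$ is the relative strength of inhibition, and $L$ is the population feedback. The kernel used there is

$$
h(t)=\frac1\tau e^{-(t-d)/\tau}\quad\text{for }t>d,\qquad h(t)=0\quad\text{otherwise}.\tag{6}
$$

With these choices, (1) is the cross spectrum derived in [9], including the $\delta$-peak of the autocovariance.

The bound is informative at ordinary parameter values. Take $r=23.6$ Hz, $\tau=4.07$ ms, $d_0=d=3$ ms, $g=6$, $\gamma=1/4$ and $W=3.3$, and allow $v=r^2/2$. Suppose the excitatory neurons have on average $K$ excitatory and $\gamma K$ inhibitory inputs. Then (4) shows that exact reproduction requires $K>270$, whatever the wiring and the neuron model.

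To examine sharpness we let $W\to\infty$ in (5). We keep $r$, $h$, a rational $\gamma$ and a stable feedback $L$ fixed, so that $\gamma g=1-L/W$. Fixing $L$ preserves the collective dynamical state [9]. The kernel $h$ may be any bounded, exponentially decaying function with onset at $d$. By this we mean that it vanishes for $t\le d$ and has positive norm on every interval $(d,d+\theta)$.

We say that a sequence of networks *reproduces* these targets if the population sizes are $N$ and $\gamma N$, the population rates tend to $r$, and

$$
N\Big[\mathrm{Cov}\Big(\int f x_\alpha,\int f'x_\beta\Big)-\text{its value under (1) with rates }r\Big]\longrightarrow0\tag{7}
$$

for all bounded, exponentially decaying test functions $f,f'$. The size $N$ may depend on $W$ in any way.

**Theorem 3.** *Let $h$ be the exponential kernel (6), $L\le0$ and $d_0=d$. Consider reproducing sequences with $v\to0$ in which the neurons of each population have on average at most $K$ excitatory and $\gamma K$ inhibitory inputs. Every such sequence satisfies*

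$$
\liminf_{W\to\infty}\frac{Kv}{W^2}\;\ge\;r\Big(1+\frac1\gamma\Big)\frac{1-e^{-2d/\tau}}{2\tau}.\tag{8}
$$

*Equality is attained by a sequence that has no hidden neurons and obeys Dale's law.*

For comparison, consider sparse random wiring with uniform weights, and neglect correlations between inputs as in [10]. The recurrent input then contributes $rW^2(1+\gamma g^2)/(2\tau K)$ to the variance of the intensity. Requiring this to be at most $v$ is the limit of [10], expressed in our variables. Since $\gamma g\to1$, Theorem 3 says that this limit can be lowered by the factor $1-e^{-2d/\tau}$ and no further.

The optimal network (Appendix D) uses local feedback to cancel the fluctuations of each neuron's input after one delay, as in minimum variance control [16]. A few long-range synapses undo this feedback at the level of the population.

Shorter delays change the order of magnitude.

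**Theorem 4.** *Fix $0<d_0\le d$ and $\ell=\lfloor d/d_0\rfloor$. Let $K_{\max}$ be the largest in-degree of any neuron, hidden ones included.*

*(a) Every reproducing sequence with bounded $v$ satisfies $K_{\max}\ge c\,W^{2/\ell}$ for some $c>0$ and all large $W$.*

*(b) Suppose that $h$ is $\ell-1$ times continuously differentiable on the whole time axis, with exponentially decaying derivatives, or that $h$ is the kernel (6) and $\ell\le2$. Then there is a reproducing sequence without hidden neurons such that $v\to0$ and*

$$
K_{\max}=O\big(W^{2/\ell}\log^3W\big).
$$

For weights $w\propto K_0^{-1/2}$, as in the balanced state [17], we have $W^2\propto K_0$. If all delays exceed $d/2$, a fixed fraction of the original in-degree is therefore indispensable. With delays of $d/2$, an in-degree of order $\sqrt{K_0}\log^3K_0$ is enough. For smooth kernels the exponent falls in steps, to $1/\ell$ at delay $d/\ell$.

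The construction (Appendix E) relays the difference between excitatory and inhibitory activity through patterns that cancel in the population averages. The noise of the relays is kept out of these averages by a sum-preserving update, an idea taken from consensus algorithms with quantized communication [18].

## 3. Discussion

The echo described in [9] has a cost in synapses. A network that has the covariances of the linear theory, and whose intensity fluctuations are weak, must actually respond to its own spikes in the way that theory describes. The onset of this response is carried by short paths. A neuron can respond to the noise of only a few sources before its intensity becomes too variable, so many such paths are needed. The resulting trade-off between in-degree and delay resembles the one between fan-in and depth in logical circuits [19].

Our results both extend and qualify the conclusion of [10]. At the original delay, structured wiring, nonlinear neurons and common input together gain only a constant factor, which Theorem 3 identifies. The limit does depend on the delay, however. If a model may use faster synapses than the tissue, the population-averaged covariances can be preserved with a far smaller in-degree.

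Several restrictions should be kept in mind. The targets are the covariance functions of the linear theory with a $\delta$-shaped autocovariance. We do not prove that a given integrate-and-fire network generates them. The reproducing neurons must have intensities of finite variance, which excludes noise-free threshold units. Theorems 1 and 2 hold for any number of populations, but we prove sharpness only for the family (5). There the large coupling maps the difference between excitation and inhibition onto their common mode [20].

Our constructions preserve rates and population-averaged covariances. They are not designed to preserve the covariances of individual pairs. They use a slow external clock to guarantee stationarity, and for $\ell\ge2$ they use synapses of both signs from the same neuron. We do not know whether the faster networks can be made to obey Dale's law without hidden neurons. For the exponential kernel with $d_0\le d/3$, we know only that the minimal in-degree lies between the orders $W^{2/\ell}$ and $W\log^3W$.

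## Appendix A. The echo of a single spike

We use the Poisson embedding of [21]. Each neuron has a unit-rate Poisson process $\pi_i$ on $\mathbb R\times\mathbb R_+$. It fires at time $t$ if $\pi_i$ has a point $(t,z)$ with $z\le\lambda_i(t)$. The $\pi_i$ are independent of each other and of the external input, and all processes are jointly stationary. Let $\mathcal F_t$ be generated by the whole external input and by the spikes and Poisson points up to time $t$. The Poisson points after $t$ are independent of $\mathcal F_t$.

The $\eta_i$ are martingale differentials without common jumps. Hence, for deterministic $f,f'\in L^2$,

$$
\Big\langle\int f\eta_j\int f'\eta_k\Big\rangle=\delta_{jk}\,r_j\int ff' .
$$

The projection of $\lambda_i-r_i$ onto these functionals therefore has the form $\sum_j\chi_{ij}*\eta_j$. The kernels are time-invariant by stationarity, and they vanish at negative times by the martingale property. Bessel's inequality gives

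$$
\sum_jr_j\|\chi_{ij}\|^2\le v.\tag{A.1}
$$

Taking inner products shows that the projection of $y_\alpha$ onto the linear functionals of the population noises is $\sum_\beta U_{\alpha\beta}*\eta_\beta$, with $\mathbf U$ as in (2).

**Lemma A.** *If there is no directed path of at most $k\ge0$ synapses from $j$ to $i$, then $\chi_{ij}=0$ almost everywhere on $(0,(k+1)d_0)$. Moreover, $r_i\chi_{ii}\ge-\langle\lambda_i^2\rangle$ almost everywhere.*

*Proof.* Fix $t_0$. We claim that, up to time $t_0+(k+1)d_0$, the intensity and the spikes of $i$ are determined by $\mathcal F_{t_0}$ and by the Poisson processes of the neurons that reach $i$ in at most $k$ steps. For $k=0$, all relevant presynaptic spikes precede $t_0$, and the neuron's own spikes are generated one after another from $\pi_i$. The inductive step applies the claim for $k-1$ to the presynaptic neurons.

Now enlarge the filtration, from time $t_0$ on, by all the processes $\pi_l$ with $l\ne j$. By independence, $\eta_j$ remains a martingale differential. For $t\le t_0+(k+1)d_0$, the variable $\lambda_i(t)$ is measurable at time $t_0$ in the enlarged filtration. It is therefore orthogonal to $\int f\eta_j$ for every $f$ supported in $(t_0,t)$. This proves the first statement.

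For the second statement, let $f\ge0$ be bounded with compact support. Since $s_i\ge0$,

$$
\Big\langle\lambda_i(t)\int f\eta_i\Big\rangle\ge-\int f(t')\langle\lambda_i(t)\lambda_i(t')\rangle\,dt'\ge-\langle\lambda_i^2\rangle\int f .\qquad\square
$$

By the case $k=0$, the matrix $\mathbf U$ is diagonal on $(0,d_0)$. Its entries there are $D_\alpha=(N_\alpha r_\alpha)^{-1}\sum_{i\in\alpha}r_i\chi_{ii}$. The population average of $\langle\lambda_i^2\rangle$ is at most $r_\alpha^2+v$. Lemma A, the Cauchy–Schwarz inequality and (A.1) therefore give

$$
D_\alpha\ge-\Big(r_\alpha+\frac v{r_\alpha}\Big),\qquad\|D_\alpha\|^2\le\frac v{r_\alpha}.\tag{A.2}
$$

On $J=(0,(\ell+1)d_0)$, at most $N_\alpha K^{(\ell)}_{\alpha\beta}$ pairs contribute to (2). Each has $r_j\le r_\beta+\sqrt v$. The Cauchy–Schwarz inequality gives

$$
(N_\alpha r_\beta)^2\|U_{\alpha\beta}\|_J^2\le N_\alpha K^{(\ell)}_{\alpha\beta}(r_\beta+\sqrt v)\sum_{i\in\alpha,\,j\in\beta}r_j\|\chi_{ij}\|^2 .
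$$

Summing over $\beta$ and using (A.1), we obtain

$$
\sum_\beta\frac{r_\beta^2\,\|U_{\alpha\beta}\|_J^2}{(r_\beta+\sqrt v)K^{(\ell)}_{\alpha\beta}}\le v.\tag{A.3}
$$

## Appendix B. Lower bounds

**Proof of Theorem 1.** Put $\rho=y-\mathbf M*x$ and $\mathbf B=\mathbf U-\mathbf M-\mathbf M*\mathbf U$. The projection of $x=\eta+y$ onto the population noises is $\eta+\mathbf U*\eta$. Hence the projection of $\rho$ is $\mathbf B*\eta$, and that of $\bar\rho$ is $\bar{\mathbf B}*\eta$. Bessel's inequality gives the first inequality in (3).

We have $\zeta=\eta+\rho$. On $(0,\Delta)$, both $\mathbf M$ and $\mathbf M*\mathbf U$ vanish, so $B_{\alpha\alpha}=D_\alpha$ there. Expanding the square yields

$$
\frac{N_\alpha}{r_\alpha}\langle\bar\zeta_\alpha^2\rangle=\frac1\Delta+\frac2{\Delta^2}\int_0^\Delta(\Delta-t)D_\alpha(t)\,dt+\frac{N_\alpha}{r_\alpha}\langle\bar\rho_\alpha^2\rangle .
$$

By the first bound in (A.2), the middle term is at least $-(r_\alpha+v/r_\alpha)$. By the second bound and the Cauchy–Schwarz inequality, it is also at least $-2\sqrt{v/(3r_\alpha\Delta)}$. This proves the second inequality in (3). $\square$

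**Proof of Theorem 2.** The kernel $\bar{\mathbf M}$ vanishes up to time $d$, and $\theta\le d_0$. On $I$, the convolution $\bar{\mathbf M}*\mathbf U$ thus involves $\mathbf U$ only where it is diagonal:

$$
\bar U_{\alpha\beta}=\bar M_{\alpha\beta}+\bar M_{\alpha\beta}*D_\beta+\bar B_{\alpha\beta}\qquad\text{on }I .
$$

Young's inequality and (A.2) give

$$
\|\bar M_{\alpha\beta}*D_\beta\|_I\le\|\bar M_{\alpha\beta}\|_I\int_0^\theta|D_\beta|\le\sqrt{\theta v/r_\beta}\,\|\bar M_{\alpha\beta}\|_I .
$$

Theorem 1 gives $r_\beta\|\bar B_{\alpha\beta}\|^2\le\kappa_\alpha r_\alpha N_\beta/N_\alpha$. The bin average is causal and $d+\theta\le(\ell+1)d_0$, so $\|\bar U_{\alpha\beta}\|_I\le\|U_{\alpha\beta}\|_J$. Hence $\sqrt{r_\beta}\,\|U_{\alpha\beta}\|_J$ is at least the bracket in (4), and (A.3) proves the inequality.

If (1) holds, then $\kappa_\alpha r_\alpha\le r_\alpha^2+v$ for every $\Delta$. Letting $\Delta\to0$ gives the last statement. $\square$

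**Proof of the lower bounds in Theorems 3 and 4.** Fix $\Delta$ and take $\alpha=\mathrm e$. The variable

$$
\bar\zeta_{\mathrm e}=\bar x_{\mathrm e}-W\bar h*x_{\mathrm e}+W\gamma g\,\bar h*x_{\mathrm i}
$$

is a combination of three fixed functionals of the kind appearing in (7), with coefficients $O(W)$. Its target variance is $r/(N\Delta)$. So (7) implies $\mu_{\mathrm e}=o(W^2)$. For bounded $v$, the subtracted square root in (4) is then $o(W)$.

For Theorem 3, take $\theta=d$. Since $v\to0$ and $\gamma g\to1$, inequality (4) becomes

$$
(1+o(1))\,rW^2\|\bar h\|^2_{(d,2d)}\Big(\frac1{K+1}+\frac1{\gamma K}\Big)\le v .
$$

In particular $K\to\infty$. We let $W\to\infty$ and then $\Delta\to0$. Since $\|h\|^2_{(d,2d)}=(1-e^{-2d/\tau})/(2\tau)$, this gives (8).

For Theorem 4(a), choose an admissible $\theta$ so small that $\theta v\le r/4$ along the sequence. Then choose $\Delta$ so small that $\|\bar h\|_I>0$. The term $\beta=\mathrm e$ in (4) gives $K^{(\ell)}_{\mathrm{ee}}\ge c'W^2$ for some $c'>0$ and all large $W$. The claim follows from $K^{(\ell)}_{\mathrm{ee}}\le(K_{\max}+1)^\ell$. $\square$

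## Appendix C. From a linear design to a spiking network

A *design* assigns to each $W$ two populations of sizes $N$ and $\gamma N$, together with kernels $w_{ij}$ that vanish for $t\le d_0$. Its synapses are the pairs $j\ne i$ with $w_{ij}\ne0$. The drive of neuron $i$ is

$$
V_i=\sum_jw_{ij}*(s_j-r).
$$

Let $\mathbf R=\mathbf w+\mathbf w*\mathbf R$ be the resolvent. The linear equations $s-r=V+\eta$ then have the solution $V=\mathbf R*\eta$. Put

$$
v_0=\max_i\,r\sum_j\|R_{ij}\|^2,\qquad R_*=\max_{i,j}\sup_t|R_{ij}(t)| .
$$

We call a quantity *negligible* if it is eventually smaller than every power of $1/W$. We write $u$ for the solution of $u=h+Lh*u$. By stability and the Paley–Wiener theorem [22], $u$ is integrable, and it is therefore also bounded.

**Lemma C.** *Suppose that a design has the following properties.*

1. *For all spike trains, the average of $V_i$ over either population equals $Wh*(x_{\mathrm e}-\gamma gx_{\mathrm i})$, with the $x_\alpha$ centered at $r$.*
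2. *$N$ and $\max_{i,j}\sup_t|w_{ij}(t)|$ grow at most polynomially in $W$.*
3. *$v_0$ and $R_*$ are $o(1/\log W)$.*

*Then there is a reproducing sequence with the same synapses, for which $v\le(1+o(1))v_0$ up to a negligible term.*

*Proof.* The external input is a clock with period $T=W^p$ and uniformly distributed phase. The constant $p$ is chosen below. Each neuron computes $V_i$ by integrating only from the last tick, and it fires with intensity

$$
\lambda_i=r+\max\{-r,\min\{V_i,r\}\}.
$$

This defines a stationary network of the class in Section 2.

Measure time from the last tick and put $c_i=\lambda_i-r-V_i$. Then $s-r=\eta+V+c$, so

$$
V=m+\mathbf R*c,\qquad m=\mathbf R*\eta ,
$$

with all convolutions starting at the tick.

We use Bernstein's inequality for martingales [23]. A martingale that starts at zero, has jumps at most $A$ in modulus and has predictable variation at most $S$ exceeds $z$ with probability at most $\exp[-z^2/(2Az+2S)]$. For fixed $t$, the variable $m_i(t)$ is the final value of such a martingale, with $A=R_*$ and $S=2v_0$. By property 3, all moments of $(|m_i(t)|-r/2)_+$ are negligible, uniformly in $i$ and $t$. The same then holds for the moments of

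$$
Z=\sum_i\int_0^T(|m_i|-r/2)_+\,dt .
$$

Suppose that $R_*Z<r/2$, and put $C(t)=\sum_i\int_0^t|c_i|$. As long as $R_*C(t)\le r/2$, we have $|(\mathbf R*c)_i|\le r/2$. This gives

$$
|c_i|=(|V_i|-r)_+\le(|m_i|-r/2)_+ ,
$$

and hence $C(t)\le Z$. By continuity of $C$, these bounds hold on all of $[0,T]$.

The event $R_*Z\ge r/2$ has negligible probability. The fourth moments of $c_i$ and $m_i$ grow at most polynomially, because $\lambda_i\le2r$. Consequently $c_i$ and $\lambda_i-r-m_i$ are negligible in mean square, uniformly in $i$ and $t$. Since $\langle m_i\rangle=0$, the mean intensities differ negligibly from $r$. It follows that $\langle m_i^2\rangle\le(1+o(1))v_0$, which gives the bound on $v$.

By property 1, the residual $\rho=y-\mathbf M*x$ consists of negligible terms and of the contribution to $\mathbf M*x$ from before the last tick. At time $t$ after the tick, this contribution has root mean square $O(We^{-t/\tau'})$, where $\tau'$ is a decay time of $h$. Averaging over the phase gives $N\langle\rho_\alpha^2\rangle=O(NW^2/T)$ plus a negligible term. We choose $p$ so that this is at most $W^{-6}$ for large $W$.

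Finally, $x$ is obtained from $\eta+\rho$ by the filter $\mathbf P$. This filter is the identity plus convolution with a matrix whose entries are $O(W)\,u$. In $\sqrt N\int fx_\alpha$, the part due to $\eta$ has root mean square $O(W)$, and its covariances are those of the target up to a negligible error. The part due to $\rho$ has root mean square $O(W^{-2})$. The left side of (7) is therefore $O(1/W)$. $\square$

## Appendix D. An optimal network at the original delay

We prove the attainment in Theorem 3. Fix an integer $b\ge2$ and $0<\varepsilon\le d$. The network consists of cells indexed by $(j,k,l)$, with $1\le j\le b$ and $1\le k,l\le b^2$. Each cell contains $n$ excitatory and $\gamma n$ inhibitory neurons, where $n\sim W^2\log^2W$.

Let $x^{\mathrm e}$ and $x^{\mathrm i}$ be the vectors of cell averages of $s-r$, and put $x^-=x^{\mathrm e}-x^{\mathrm i}$. Define $\eta^{\mathrm e}$, $\eta^{\mathrm i}$ and $\eta^-$ in the same way. We use three averaging operators, whose values at the cell $(j,k,l)$ are as follows.

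- $\Pi$ gives the mean over all cells.
- $A$ gives the mean over the $b^4$ cells whose first index is $j$.
- $G$ gives the mean over the $b^3$ cells whose second index is $l$.

They satisfy $AG=GA=G^2=\Pi G=\Pi$. Consequently $A_0=A-\Pi$ and $G_0=G-\Pi$ satisfy

$$
A_0^2=A_0,\qquad A_0G_0=G_0A_0=G_0^2=0.\tag{D.1}
$$

Let $\varphi$ be the uniform density on $(d,d+\varepsilon)$, and put

$$
Q(t)=-e^{-t/\tau}\varphi(t),\qquad q(t)=-e^{-t/\tau}\sum_{k\ge1}\varphi^{*k}(t).
$$

Then $Q=q+q*Q$. A renewal process with steps drawn from $\varphi$ has at most one point in any interval of length $\varepsilon$, so $|q(t)|\le\varepsilon^{-1}e^{-t/\tau}$. For the kernel (6),

$$
(h+h*Q)(t)=h(t)\int_{t-d}^\infty\varphi,\qquad\text{so that}\qquad\|h+h*Q\|\le\|h\|_{(d,2d+\varepsilon)}.\tag{D.2}
$$

All neurons of the same type within a cell receive the same drive:

$$
V^{\mathrm i}=Wh*Ax^-+Lh*Gx^{\mathrm i},\qquad V^{\mathrm e}=V^{\mathrm i}+q*(A-G)x^- .
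$$

All kernels vanish up to time $d$. Both population averages equal $h*(W\Pi x^-+L\Pi x^{\mathrm i})$. Since $L-W=-W\gamma g$, this is property 1 of Lemma C. Property 2 is clear. Each neuron has at most $K=b^4n(1+1/b)$ excitatory and $\gamma K$ inhibitory inputs.

For large $W$ we have $Wh+q\ge0$. Together with $q\le0$ and $L\le0$, this shows that all kernels leaving excitatory neurons are nonnegative and all kernels leaving inhibitory neurons are nonpositive. Dale's law therefore holds.

We now solve the linear equations. The difference obeys $x^-=\eta^-+q*(A_0-G_0)x^-$. By (D.1), its solution is

$$
x^-=\eta^-+Q*A_0\eta^--q*G_0\eta^- .
$$

Also $G_0V^{\mathrm i}=0$, so $G_0x^{\mathrm i}=G_0\eta^{\mathrm i}$. Solving for the grand mean with the kernel $u$ gives

$$
\begin{aligned}
V^{\mathrm i}&=W(h+h*Q)*A_0\eta^-+Lh*G_0\eta^{\mathrm i}+u*(W\Pi\eta^-+L\Pi\eta^{\mathrm i}),\\
V^{\mathrm e}&=V^{\mathrm i}+Q*A_0\eta^--q*G_0\eta^- .
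\end{aligned}
$$

Put $\sigma^2=r(1+1/\gamma)/(b^4n)$. In each cell, the noises $A_0\eta^-$, $G_0\eta^-$ and $\Pi\eta^-$ have intensities at most $\sigma^2$, $b\sigma^2$ and $\sigma^2/b$, respectively. The same bounds hold with $\eta^{\mathrm i}$ in place of $\eta^-$. The triangle inequality and (D.2) yield

$$
\frac{\sqrt{v_0}}\sigma\le W\|h\|_{(d,2d+\varepsilon)}+\frac{(W+|L|)\|u\|}{\sqrt b}+\|Q\|+\sqrt b\,\big(|L|\,\|h\|+\|q\|\big).
$$

Thus $v_0=O(\log^{-2}W)$. The same formulas give $R_*=O(W/n)$, so property 3 holds. Lemma C provides a reproducing sequence with $v\to0$ and

$$
\limsup_{W\to\infty}\frac{Kv}{W^2}\le r\Big(1+\frac1\gamma\Big)\Big(1+\frac1b\Big)\Big(\|h\|_{(d,2d+\varepsilon)}+\frac{\|u\|}{\sqrt b}\Big)^2 .
$$

Now let $b\to\infty$ and $\varepsilon\to0$ with $W$. We do this slowly enough that $v\to0$, that the rate errors and $N\langle\rho_\alpha^2\rangle$ stay below $W^{-6}$, and that Dale's law and the last bound (up to $o(1)$) persist. The resulting sequence reproduces the targets and attains (8). $\square$

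## Appendix E. Networks with faster synapses

We prove Theorem 4(b), beginning with the smooth case. Let $\psi$ be the kernel (6) with $d_0$ in place of $d$ and any fixed $\tau$. Put

$$
h_k(t)=(1+\tau\partial_t)^kh(t+kd_0),\qquad0\le k\le\ell-1 .
$$

Then $h_0=h$ and $h_{k-1}=\psi*h_k$. Every $h_k$ vanishes for $t\le d_0$, because $\ell d_0\le d$.

Let $b=\lceil W^{2/\ell}\rceil$, $g_k=b^{k/2}$ and $n\sim\log^3W$. Cells are indexed by $z\in\{1,\dots,b\}^{\ell-1}$. Each cell contains $\gamma nb$ inhibitory neurons and $b$ numbered groups of $n$ excitatory neurons. Every excitatory neuron carries signs $\sigma_1,\dots,\sigma_{\ell-1}\in\{\pm1\}$, and all sign patterns occur equally often within each group. We choose $n$ so that these counts are integers.

Define $x^-$ and $x^{\mathrm i}$ as in Appendix D. Let $A_k$ denote the average over cells along the $k$th coordinate.

The $k$th *message* of a group is the average of $\sigma_k(s-r)/g_k$ over its neurons. Cell $z$ forms a signal $E_k$ as the difference of two means of such messages:

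- first, the mean over the groups numbered $z_k$ in the $b$ cells that agree with $z$ outside coordinate $k$;
- second, the mean over its own $b$ groups.

Each group enters the first mean for exactly one cell and the second mean for exactly one cell. So $E_k$ sums to zero over all cells, whatever the spike trains are.

Put $E_0=x^-$ and

$$
p_m=\sum_{k=0}^{m-1}\psi^{*(m-k)}*E_k,\qquad F=W\sum_{k=0}^{\ell-1}h_k*E_k .
$$

The drives in each cell are

$$
V^{\mathrm i}=F+Lh*x^{\mathrm i},\qquad V^{\mathrm e}=V^{\mathrm i}+\sum_{m=1}^{\ell-1}\sigma_mg_mp_m .
$$

Each drive is a linear function of the spikes of at most $(\ell+\gamma)nb$ neurons, with delays of at least $d_0$. This is the claimed in-degree. The signed terms cancel within each cell, and the $E_k$ with $k\ge1$ cancel across cells. Hence property 1 of Lemma C holds. Property 2 is clear.

To verify property 3, we solve the linear equations. The cell averages of $V^{\mathrm e}$ and $V^{\mathrm i}$ coincide, so $E_0=\eta^-$, which we also denote by $\xi_0$. The signs are mutually orthogonal and have mean zero. Each $k$th message therefore equals $p_k$ plus noise, and

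$$
E_k=(A_k-1)p_k+\xi_k/g_k\qquad(k\ge1).
$$

Every $\xi_k$ is a sum of $O(nb)$ single-neuron noises with coefficients $O(1/(nb))$. For $k=0$ these neurons lie in the cell itself. For $k\ge1$ they lie in the cells on its $k$th coordinate line.

We have $p_1=\psi*E_0$ and $p_{m+1}=\psi*(p_m+E_m)$. For $\ell\ge2$ we also have $F=Wh_{\ell-1}*(p_{\ell-1}+E_{\ell-1})$. Induction gives

$$
p_m=\sum_{k<m}\psi^{*(m-k)}*\xi_{k,m},\qquad F=W\sum_{k<\ell}h_k*\xi_{k,\ell},\qquad\xi_{k,m}=\frac{A_{m-1}\cdots A_{k+1}\,\xi_k}{g_k},
$$

where an empty product of averages is the identity.

The average in $\xi_{k,m}$ runs over $b^{m-1-k}$ terms that involve disjoint sets of neurons. So $\xi_{k,m}$ has intensity $O(b^{-m}/n)$, and each single-neuron noise enters it with a coefficient $O(b^{-m/2}/n)$. Since $g_m^2=b^m$ and $W^2\le b^\ell$, both $g_mp_m$ and $F$ have variance $O(1/n)$ and kernels bounded by $O(1/n)$. The same bounds hold for

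$$
V^{\mathrm i}=F+Lu*(F+\eta^{\mathrm i}),
$$

because $u$ is integrable and bounded. Hence $v_0$ and $R_*$ are $O(1/n)$, and Lemma C applies.

For $\ell=1$ the construction has a single cell and uses no regularity of $h$. It remains to treat the kernel (6) with $\ell=2$. We use the same architecture, with $b=\lceil W\rceil$, and factorize $h$ approximately.

The function $\psi_0(t)=(\pi\tau t)^{-1/2}e^{-t/\tau}$ on $t>0$ satisfies $(\psi_0*\psi_0)(t)=h(t+d)$. Put $\varepsilon=\tau/W$ and

$$
\psi(t)=h_1(t)=\psi_0(t-d/2)\,\mathbf 1_{\{t-d/2>\varepsilon\}},\qquad h_0=h .
$$

This kernel vanishes for $t\le d_0$. It satisfies $\|\psi\|^2=O(\log W)$ and $\sup\psi=O(\sqrt W)$. For $t>0$,

$$
0\le(h-\psi*\psi)(t+d)\le2\int_0^{\min(\varepsilon,t)}\psi_0(t')\psi_0(t-t')\,dt'\le\frac2\tau e^{-t/\tau}\min\{1,\sqrt{\varepsilon/t}\}.
$$

Therefore $\|h-\psi*\psi\|^2=O(W^{-1}\log W)$.

Properties 1 and 2 of Lemma C are unaffected. The linear solution is now

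$$
g_1p_1=\sqrt b\,\psi*\xi_0,\qquad F=W\Big[(h-\psi*\psi)*\xi_0+\psi*\psi*A_1\xi_0+\psi*\xi_1/\sqrt b\Big].
$$

Each term has variance $O(n^{-1}\log W)$ and kernels bounded by $O(1/n)$. Thus $v_0=O(\log^{-2}W)$ and $R_*=O(\log^{-3}W)$, and Lemma C completes the proof. $\square$

## References

[1] Perkel D H, Gerstein G L and Moore G P 1967 *Biophys. J.* **7** 419

[2] Cohen M R and Kohn A 2011 *Nat. Neurosci.* **14** 811

[3] Renart A, de la Rocha J, Bartho P, Hollender L, Parga N, Reyes A and Harris K D 2010 *Science* **327** 587

[4] Tetzlaff T, Helias M, Einevoll G T and Diesmann M 2012 *PLoS Comput. Biol.* **8** e1002596

[5] Hawkes A G 1971 *J. R. Stat. Soc. B* **33** 438

[6] Lindner B, Doiron B and Longtin A 2005 *Phys. Rev. E* **72** 061919

[7] Pernice V, Staude B, Cardanobile S and Rotter S 2011 *PLoS Comput. Biol.* **7** e1002059

[8] Trousdale J, Hu Y, Shea-Brown E and Josić K 2012 *PLoS Comput. Biol.* **8** e1002408

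[9] Helias M, Tetzlaff T and Diesmann M 2013 Echoes in correlated neural systems *New J. Phys.* **15** 023002 (arXiv:1207.0298)

[10] van Albada S J, Helias M and Diesmann M 2015 Scalability of asynchronous networks is limited by one-to-one mapping between effective connectivity and correlations *PLoS Comput. Biol.* **11** e1004490 (arXiv:1411.4770)

[11] Clark D G 2026 Linear equivalence of nonlinear recurrent neural networks, arXiv:2604.23489

[12] Wakhloo A J and Mizera S 2026 Connectivity from activity in spiking neural networks, arXiv:2611.21592

[13] Last G and Penrose M 2017 *Lectures on the Poisson Process* (Cambridge: Cambridge University Press)

[14] Kailath T 1968 *IEEE Trans. Autom. Control* **13** 646

[15] Bode H W 1945 *Network Analysis and Feedback Amplifier Design* (New York: Van Nostrand)

[16] Åström K J 1970 *Introduction to Stochastic Control Theory* (New York: Academic)

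[17] van Vreeswijk C and Sompolinsky H 1996 *Science* **274** 1724

[18] Frasca P, Carli R, Fagnani F and Zampieri S 2009 *Int. J. Robust Nonlinear Control* **19** 1787

[19] Winograd S 1965 *J. ACM* **12** 277

[20] Murphy B K and Miller K D 2009 *Neuron* **61** 635

[21] Brémaud P and Massoulié L 1996 *Ann. Probab.* **24** 1563

[22] Gripenberg G, Londen S-O and Staffans O 1990 *Volterra Integral and Functional Equations* (Cambridge: Cambridge University Press)

[23] van de Geer S 1995 *Ann. Stat.* **23** 1779
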